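# A 4f/3 Hardness Bound from Unique Games for Vehicle Routing with f Compatible Vehicles per Customer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum makespan vehicle routing when each customer is compatible with at most $f$ vehicles, for a fixed $f\ge2$. Assuming the Unique Games Conjecture, we show that approximation within $4f/3-\epsilon$ is NP-hard, even on series-parallel graphs and in the Euclidean plane. The known reduction from set cover gives only $f-\epsilon$. We match our bound with an algorithm on series-parallel graphs. In general metrics, the bound is optimal for estimating the makespan if the four-thirds conjecture for the traveling salesman problem holds. Without Unique Games, we prove hardness $4(f-1)/3-\epsilon$ for $f\ge3$.

**Keywords** vehicle routing, minimum makespan, compatibility constraints, hardness of approximation

## 1 Introduction

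In many Vehicle Routing Problems (VRPs), the vehicles are not interchangeable. A home care visit, for example, may require a skill that only a few teams have. The planner must assign each customer to a suitable vehicle and keep every route short.

Yu, Nagarajan and Shen [23] studied this task as the minimum makespan VRP with compatibility constraints (VRPCC). For $n$ customers, they gave a $(2\lceil\ln n\rceil+1)$-approximation algorithm and a $(1-o(1))\ln n$ hardness result. Both come from set cover. Their experiments distinguish *tight* compatibility constraints, under which a customer has few suitable vehicles, but their theorems do not.

In this paper, we ask how far the guarantee can be improved when each customer has at most $f$ suitable vehicles. Set cover suggests the answer $f$, at least in metrics where a single tour is easy to optimize. We show that the answer is larger by a factor of at least $4/3$, the conjectured integrality gap of the subtour relaxation of the Traveling Salesman Problem (TSP). For the TSP, the standard $4/3$ examples are easy to solve and only expose a weakness of the relaxation. With compatibility constraints, they yield hardness of approximation.

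### 1.1 Problem Definition and Formulation

An instance of VRPCC has a depot $0$, a set $V^+$ of $n$ customers, and symmetric distances $c_{ij}$ on $V=V^+\cup\{0\}$ that satisfy the triangle inequality. Each vehicle $k$ in a fleet $K$ of size $m$ may serve a given set $V_k\subseteq V^+$. We must assign every customer to a compatible vehicle and give each vehicle a tour through the depot and its customers. The objective is to minimize the *makespan*, the length of the longest tour.

In **$f$-VRPCC**, every customer belongs to at least one and at most $f$ of the sets $V_k$. The number $f$ is fixed, while $m$ and $n$ are part of the input.

Like the reduction in [23], ours place several customers at one location. To obtain minimum distance at least one, move each customer by a sufficiently small amount (along a new pendant edge, in a graph) and rescale. This does not affect our bounds.

Our algorithms use the following relaxation. Its arcs are all ordered pairs of distinct nodes, together with a loop at the depot that represents an idle vehicle. We write $\delta^-(S)$ for the arcs entering $S$.

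$$
\begin{aligned}
\textbf{LP:}\quad \text{minimize}\quad&\tau\\
\text{subject to}\quad&\textstyle\sum_{i,j}c_{ij}x^k_{ij}\le\tau&&\forall k\in K\\
&\textstyle\sum_jx^k_{0j}=1&&\forall k\in K\\
&\textstyle\sum_ix^k_{iv}=\sum_jx^k_{vj}&&\forall v\in V,\ k\in K\\
&x^k(\delta^-(S))\ge y^k_v&&\forall v\in S\subseteq V^+,\ k\in K\\
&\textstyle\sum_{k:\,v\in V_k}y^k_v=1&&\forall v\in V^+\\
&x,y\ge0.
\end{aligned}
$$

Its optimum $\tau^*$ is at most the optimal makespan $\mathrm{OPT}$. It can be solved in polynomial time using minimum cuts for separation.

Let $\alpha$ be the integrality gap of the subtour relaxation for metric TSP. It is known that $4/3\le\alpha<3/2$ (see [13]), and the four-thirds conjecture states that $\alpha=4/3$. A graph is *series-parallel* if it has no $K_4$ minor.

A *unique game* is a bipartite graph with a permutation $\pi_e$ of a label set $[L]$ on each edge $e=(u,w)$. A labeling $\phi$ satisfies $e$ if $\pi_e(\phi(u))=\phi(w)$. The value of the game is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture (UGC) [14] states that, for all $\zeta,\gamma\in(0,1/2)$, there is an $L$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\gamma$. A proof appears in a recent preprint [18]. We keep UGC as an explicit hypothesis to show which results depend on it.

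### 1.2 Main Results

**Theorem 1.** *Fix $f\ge2$ and $\epsilon>0$.*

*(a) Assuming UGC, it is NP-hard to approximate $f$-VRPCC within $4f/3-\epsilon$.*

*(b) If $f\ge3$, then without UGC it is NP-hard to approximate $f$-VRPCC within $4(f-1)/3-\epsilon$.*

*Both statements hold for shortest-path metrics of series-parallel graphs, and both hold in the Euclidean plane.*

**Theorem 2.** *Fix $f\ge2$ and $\epsilon>0$.*

*(a) There is a $4f/3$-approximation algorithm for $f$-VRPCC when the metric is given by a series-parallel graph.*

*(b) In every metric, $\tau^*\le\mathrm{OPT}\le\alpha f\tau^*$. There is a $3f/2$-approximation algorithm in general metrics, and an $(\alpha f+\epsilon)$-approximation algorithm in the Euclidean plane.*

Under UGC, the threshold on series-parallel graphs is therefore exactly $4f/3$. With two compatible vehicles per customer, it is $8/3$. In general metrics a factor of at most $9/8$ remains open. However, any NP-hard gap larger than $4f/3$ would refute the four-thirds conjecture, unless $\mathcal P=\mathcal{NP}$.

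For two variants, we obtain exact thresholds in general metrics without the four-thirds conjecture. An *open route* starts at the depot and stops at its last customer.

**Theorem 3.** *Fix $f\ge2$ and $\epsilon>0$.*

*(a) With open routes, there is a $(2f-1)$-approximation algorithm for makespan and one for total length. Assuming UGC, approximating total length within $2f-1-\epsilon$ is NP-hard. If $f\ge4$, approximating makespan within $2f-5-\epsilon$ is NP-hard without UGC.*

*(b) If $f=2$ and all routes must end at a given second depot, there is a 3-approximation algorithm for makespan. Assuming UGC, approximation within $3-\epsilon$ is NP-hard.*

The idea behind Theorem 1 is easiest to see for $f=2$. Join the depot to another node by three roads of length one. Let a vehicle choose uniformly among four options: stay at the depot, or drive around one of the three cycles. It visits each road with probability $1/2$ and travels $3/2$ on average. Covering all three roads costs $4$.

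We construct compatibility constraints under which it is hard to tell whether these four options suffice or almost every vehicle must cover all three roads. Rotating the vehicles through many copies then turns average length into makespan. The resulting gap is $4/(3/2)=8/3$. See Section 2 for details. Theorems 2 and 3 are proved in Sections 3 and 4.

### 1.3 Related Work

Set cover with each element in at most $f$ sets is the vertex cover problem for hyperedges of size at most $f$. Dinur, Guruswami, Khot and Regev [5] proved hardness $f-1-\epsilon$ for $f\ge3$. Khot and Regev [15] proved hardness $f-\epsilon$ under UGC. The reduction of [23] preserves $f$ and transfers both bounds to $f$-VRPCC. To our knowledge, these were the best lower bounds. That reduction produces a tree metric, where an $f$-approximation exists (see Section 3), so it cannot give more. Constant factors are known for certain structured compatibilities, such as the generic and type-specific tasks of Prasad, Choi and Sundaram [19].

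We use the rotation of [23] and the hypergraphs of [5, 15]. Our soundness analysis follows Dinur and Safra [6] and Khot and Regev [15]. Bansal and Khot [3] used larger alphabets to obtain several structured covers of one hypergraph. Kumar, Manokaran, Tulsiani and Vishnoi [16] showed more generally how losses in LP rounding give hardness for covering problems. Our alphabet consists of routes, and we build one hypergraph for each location so that their covers combine into short tours.

The three-road graph is the classical example for the subtour relaxation. Faigle, Fekete, Hochstättler and Kern [7] obtained a related $4/3$ bound for cost sharing in TSP games.

The threshold rounding in Theorem 2 is standard [4], and Yadlapalli, Rathinam and Darbha [22] used it for heterogeneous vehicles. We include it to show that the lower bound is tight. For open routes we use Hoogeveen's variant of Christofides' algorithm [11].

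## 2 Hardness of Approximation for f-VRPCC

We first prove a statement about covering that involves no distances. Fix a finite set $P$ of *sites* and a finite list $\mathcal R$ of subsets of $P$, with repetitions allowed. Let $p_v$ be the fraction of entries of $\mathcal R$ that contain $v$. A *cover* of a hypergraph is a vertex set meeting every hyperedge. Its complement is an *independent set*.

**Lemma 4.** *Fix $P$, $\mathcal R$ and $\eta>0$. Suppose that either*

*(a) $f\ge2$, UGC holds, and $1/f\le p_v<1$ for all $v\in P$; or*

*(b) $f\ge3$ and $1/(f-1)<p_v<1$ for all $v\in P$.*

*Given hypergraphs $(H_v)_{v\in P}$ on a common set $A$ of "roles", with nonempty hyperedges of size at most $f$, it is NP-hard to distinguish the following cases.*

- ***Yes:** There are sets $\sigma(r)\subseteq P$, for $r\in A$, such that $\{r:v\in\sigma(r)\}$ covers $H_v$ for every $v$. Moreover, $\sigma(r)\in\mathcal R$ for all but $\eta|A|$ exceptional roles. Under (b), there are no exceptional roles.*
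- ***No:** For every $v$, every cover of $H_v$ has at least $(1-\eta)|A|$ roles.*

Let $\mu_t$ be the distribution on subsets of $[L]$ that includes each label independently with probability $t$. A family $\mathcal F\subseteq2^{[L]}$ is *increasing* if it is closed under taking supersets. The *influence* of a label is the $\mu_t$-probability that toggling it changes membership in $\mathcal F$. The total influence is the sum over all labels. We use two standard facts (see [6]).

- **Russo's formula.** For increasing $\mathcal F$, the derivative of $\mu_t(\mathcal F)$ in $t$ equals the total influence.
- **Friedgut's theorem [9].** Fix $0<q<q^*<1$ and $C,\xi>0$. There is an integer $D\ge1$, independent of $L$, with the following property. If $t\in[q,q^*]$ and $\mathcal F$ has total influence at most $C$ under $\mu_t$, then $\mu_t(\mathcal F\triangle\mathcal J)\le\xi$ for some family $\mathcal J$ determined by at most $D$ labels.

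The next lemma is a form of the argument in [15].

**Lemma 5.** *Fix $f\ge2$, $0<q<1-1/f$ and $\beta>0$. There is a constant $T$, independent of $L$, such that every increasing family $\mathcal F$ with $\mu_q(\mathcal F)\ge\beta$ can be given a nonempty set $\Lambda(\mathcal F)$ of at most $T$ labels with the following property.*

*For any such families $\mathcal F_1,\dots,\mathcal F_f$ and permutations $\pi_1,\dots,\pi_f$, if the sets $\pi_i(\Lambda(\mathcal F_i))$ are pairwise disjoint, then there are $S_i\in\mathcal F_i$ with $\bigcap_i\pi_i(S_i)=\emptyset$.*

*Proof.* Put $q^*=1-1/f$ and $C=1/(q^*-q)$. By Russo's formula, there is a $t\in[q,q^*]$ at which $\mathcal F$ has total influence at most $C$. Apply Friedgut's theorem with $\xi=\beta/(8f)$. This gives a family $\mathcal J$ determined by a set $J$ of at most $D$ labels, and $\mu_t(\mathcal J)\ge\beta/2$.

Let $\mathcal G=\{S:S\cup J\in\mathcal F\}$. This family contains $\mathcal F$ and does not depend on the labels in $J$. Hence
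$$\xi\ge\mu_t(\mathcal J\setminus\mathcal G)=\mu_t(\mathcal J)\,(1-\mu_t(\mathcal G)),$$
so $\mu_t(\mathcal G)\ge1-1/(4f)$. A random set contains $J$ with probability at least $q^D$, so $\mathcal G$ has total influence at most $Cq^{-D}$.

Set $\theta=1/(4Df^{fD+2})$. Let $\Lambda(\mathcal F)$ consist of $J$ and all labels with influence at least $\theta$ on $\mathcal G$. If this set is empty, add any label. We may take $T=D+Cq^{-D}/\theta$.

Now consider $f$ families, with associated $t_i$, $J_i$ and $\mathcal G_i$. After relabeling, we may assume that all permutations are the identity. Sample sets $X_1,\dots,X_f$ as follows, independently for each label. Exclude the label from one uniformly chosen set, and include it in each other set $X_i$ with probability $t_i/q^*$. Then $X_i\sim\mu_{t_i}$ and $\bigcap_iX_i=\emptyset$.

The set $O_i=\bigcup_{j\ne i}J_j$ has at most $fD$ labels, each with influence less than $\theta$ on $\mathcal G_i$. Delete them from $X_i$ one at a time. Before each deletion, the current set has distribution $\mu_{t_i}$ conditioned on an event of probability at least $f^{-fD}$. Each deletion therefore changes membership in $\mathcal G_i$ with probability at most $\theta f^{fD}$. It follows that
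$$\Pr[X_i\setminus O_i\notin\mathcal G_i]\le\frac1{4f}+fD\,\theta f^{fD}=\frac1{2f}.$$
Thus some outcome has $S_i:=(X_i\setminus O_i)\cup J_i\in\mathcal F_i$ for all $i$. A label in $J_j$ is missing from every $S_i$ with $i\ne j$. Any other label is missing from some $X_i$, and hence from $S_i$. ∎

*Proof of Lemma 4.* Put $\eta'=\eta/3$. We will construct hypergraphs whose roles have positive rational weights summing to one. In the Yes case, the exceptional roles will have weight at most $2\eta'$. In the No case, every independent set will have weight at most $\eta'$.

This suffices. Let $n_0=\lceil|A|/\eta'\rceil$ and replace each role of weight $\lambda$ by $\lceil n_0\lambda\rceil$ copies. Replace each hyperedge by all choices of one copy of each member. Covers lift to covers, and independent sets project to independent sets. The copies of a set of weight $\lambda$ form at most a $\lambda+\eta'$ fraction of all copies.

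In both cases, a role will contain a vector $x$ with one entry of $\mathcal R$ for each label. Define
$$Z_v(x)=\{\ell:v\notin x_\ell\}.$$
For uniformly random $x$, this set has distribution $\mu_{1-p_v}$.

**Case (a).** Repeat the list $\mathcal R$ many times and append the set $P$ once, so that the new entry forms at most an $\eta'$ fraction of the list. Now $1/f<p_v<1$ for all $v$. Let $T$ satisfy Lemma 5 for $\beta=\eta'/2$ and for each of the finitely many values $q=1-p_v$. Choose $d$ and $\gamma$ such that
$$\sqrt{1/d+\gamma}<\frac{\eta'}{2fT^2}.\tag{1}$$
Take a unique game with parameters $\gamma$ and $\zeta=\eta'/d$.

A *star* $s=(u;e_1,\dots,e_d)$ consists of a left vertex and $d$ edges at that vertex. Sample a star by choosing $u$ proportionally to its degree, and then choosing the edges independently and uniformly. An *arm* is a star together with one of its $d$ positions. It inherits the right endpoint and the permutation of the edge in that position.

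The roles are the pairs $(s,x)$ with $x\in\mathcal R^L$. Their weights come from sampling a star and a uniform $x$. The hypergraph $H_v$ contains $\{(s_1,x^1),\dots,(s_f,x^f)\}$ whenever the stars $s_i$ have arms with a common right endpoint whose permutations $\pi_i$ satisfy
$$\bigcap_{i=1}^f\pi_i(Z_v(x^i))=\emptyset.\tag{2}$$
The roles in a hyperedge need not be distinct. The construction has polynomial size.

*Yes case.* Let $\phi$ satisfy a $1-\zeta$ fraction of the edges. If it satisfies all edges of $s=(u;e_1,\dots,e_d)$, put $\sigma(s,x)=x_{\phi(u)}$. Otherwise put $\sigma(s,x)=P$. Counting the roles that receive the appended entry, the exceptional weight is at most $d\zeta+\eta'=2\eta'$.

Suppose no role in some hyperedge of $H_v$ receives $v$. Then all edges of its stars are satisfied, and the label of the common right endpoint lies in the intersection (2). This is a contradiction.

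*No case.* Suppose that $H_v$ has an independent set $I$ of weight at least $\eta'$. Call $s$ *heavy* if $(s,x)\in I$ for at least an $\eta'/2$ fraction of the vectors $x$. A random star is heavy with probability at least $\eta'/2$. For heavy $s$, let $\mathcal F_s$ be the increasing family generated by $\{Z_v(x):(s,x)\in I\}$. Then $\mu_{1-p_v}(\mathcal F_s)\ge\eta'/2$.

Fix a right vertex $w$, and consider the sets $\pi(\Lambda(\mathcal F_s))$ over the arms of heavy stars ending at $w$. No $f$ of them are pairwise disjoint, since Lemma 5 would then give a hyperedge inside $I$. The union of a maximal disjoint subfamily therefore has at most $fT$ labels and meets all these sets.

Label $w$ uniformly from this union, or arbitrarily if it is empty. Label each heavy star $s$ uniformly from $\Lambda(\mathcal F_s)$, and label the other stars arbitrarily. Say that an arm is satisfied if its permutation maps the label of its star to the label of its right endpoint. Each arm of a heavy star is satisfied with probability at least $1/(fT^2)$. Hence there is a fixed labeling under which the fraction $Y$ of satisfied arms of a random star has
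$$\mathbb E[Y]\ge\frac{\eta'}{2fT^2}.$$

Under this labeling, each edge $e=(u,w)$ suggests a label for $u$, namely the preimage under $\pi_e$ of the label of $w$. Let $\rho_u(\ell)$ be the fraction of edges at $u$ that suggest $\ell$. Two satisfied arms of one star make the same suggestion. Since the game has value at most $\gamma$,
$$\mathbb E[Y^2]\le\frac1d+\mathbb E_u\sum_\ell\rho_u(\ell)^2\le\frac1d+\mathbb E_u\max_\ell\rho_u(\ell)\le\frac1d+\gamma.$$
This contradicts (1).

**Case (b).** We use the following result of [5, Theorem 3.3 and Lemma 4.3]. Fix $f\ge3$ and a small $\xi>0$, and put $q^*=1-1/(f-1-\xi)$. Consider systems $\Phi$ of variables $s$, with positive rational weights $\lambda(s)$ summing to one and label sets $L_s$ of bounded size. Each constraint is a map $\pi:L_s\to L_{s'}$, satisfied when it maps the label of $s$ to that of $s'$.

Let $G(\Phi)$ have vertices $(s,S)$, for $S\subseteq L_s$, of weight $\lambda(s)\mu_{q^*}(S)$. For each constraint it has the hyperedges
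$$\{(s,S_1),\dots,(s,S_{f-1}),(s',S_f)\}\quad\text{with}\quad\pi\Big(\bigcap_{i<f}S_i\Big)\cap S_f=\emptyset,\tag{3}$$
where repetitions are allowed. It is NP-hard to distinguish satisfiable systems from those for which $G(\Phi)$ has no independent set of weight $\xi$ or more.

Choose $\xi\le\eta'$ so small that $1-p_v\le q^*$ for all $v$. The roles are the pairs $(s,x)$ with $x\in\mathcal R^{L_s}$, and the weight $\lambda(s)$ is divided equally among the vectors $x$. The hypergraph $H_v$ contains $\{(s,x^1),\dots,(s,x^{f-1}),(s',x^f)\}$ whenever the sets $S_i=Z_v(x^i)$ satisfy (3).

If $\phi$ satisfies $\Phi$, put $\sigma(s,x)=x_{\phi(s)}$. An uncovered hyperedge would have $\phi(s')$ in the intersection in (3), which is impossible. No role is exceptional.

Conversely, let $I$ be independent in $H_v$. The set
$$\{(s,S):S\supseteq Z_v(x)\text{ for some }(s,x)\in I\}$$
is independent in $G(\Phi)$. It is increasing for each $s$, and $1-p_v\le q^*$, so its weight is at least that of $I$. In the No case, $I$ therefore has weight less than $\eta'$. ∎

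We now apply the rotation of [23].

**Lemma 6.** *From the hypergraphs of Lemma 4, one can construct in polynomial time $m=|A|$ vehicles and a set of customers located at $m$ copies of $P$. Each customer has at most $f$ compatible vehicles, and the following hold.*

- *In the Yes case, there is a feasible assignment with this property: for every vehicle, in each of at least $(1-\eta)m$ copies, the sites it serves lie within one entry of $\mathcal R$.*
- *In the No case, every feasible assignment has a vehicle that visits all sites in at least $(1-\eta|P|)m$ copies.*

*Proof.* Identify the roles, the vehicles and the copies with $\mathbb Z_m$. In copy $i$, vehicle $k$ plays role $k+i$. For each hyperedge of $H_v$, place a customer at site $v$ of every copy. Make it compatible with the vehicles playing the roles of that hyperedge in that copy.

In the Yes case, assign each customer at $v$ to a compatible vehicle whose role $r$ has $v\in\sigma(r)$. Every vehicle plays each role once, so it has an exceptional role in at most $\eta m$ copies.

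In the No case, the roles serving a copy of $v$ form a cover of $H_v$. In each copy, at most $\eta|P|m$ vehicles therefore miss a site. Averaging over the vehicles gives the claim. ∎

*Proof of Theorem 1.* Let $g=f$ in part (a) and $g=f-1$ in part (b), so $g\ge2$. For a large integer $b$, put $N=2gb$ and $a=3b+1\le N$. Both constructions below have
$$p_v=\frac{2a}{3N}\in\Big(\frac1g,\frac23\Big],$$
so Lemmas 4 and 6 apply. Note that $2N/a\to4g/3$ as $b\to\infty$.

**Series-parallel graphs.** A *theta* consists of a hub joined to the depot by three internally disjoint paths, called *strands*. Each strand has $s\ge2$ edges of length one. Take $N$ thetas sharing only the depot, and let $P$ be the internal vertices of their strands.

An entry of $\mathcal R$ is obtained by choosing $a$ thetas and the sites on two strands of each. We list every choice once. Each entry has a tour of length $2as$, and $P$ has a tour of length at most $4Ns$. Glue the $m$ copies at the depot. Deleting the depot leaves a forest, so the graph is series-parallel.

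Consider a closed walk from the depot that visits all sites of a theta. Along one strand, all edge multiplicities have the same parity. If they are odd, the strand contributes at least $s$. If they are even, at most one is zero, because every site is reached. The strand then contributes at least $2s-2\ge s$. The hub has even degree, so at least one strand is even. The theta thus contributes at least $4s-2$.

By Lemma 6, it is NP-hard to distinguish
$$\mathrm{OPT}\le m(2as+4\eta Ns)\qquad\text{from}\qquad\mathrm{OPT}\ge(1-\eta|P|)\,mN(4s-2).$$
Choose $b$ and $s$ large, and then $\eta$ small. The ratio exceeds $4g/3-\epsilon$.

**The Euclidean plane.** We replace the thetas by a brick wall. Join every integer point $(i,j)$ with $i+j$ even to its right, left and upper neighbors, by unit segments of colors 1, 2 and 3 respectively. Every integer point then meets one segment of each color.

Any two colors form a family of disjoint infinite paths, each monotone in both coordinates. For the color pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, index the path through $(i,j)$ by
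$$j,\qquad\lfloor(i+j)/2\rfloor,\qquad\lfloor(j-i)/2\rfloor,$$
respectively.

Let $M$ be a multiple of $2N$, and let $Q=[\frac12,M+\frac12]^2$. Fix an integer $t\ge4$ and put $h=1/(2t^2)$. At each integer point of $Q$, place sites on its three segments at distances $h/2,\,3h/2,\dots,\frac12-h/2$ from the point. These sites form $P$.

An entry of $\mathcal R$ is obtained by choosing a color pair and $a$ cyclically consecutive residues modulo $N$. It contains the sites on the paths whose indices have these residues. There are $3N$ entries, and each site belongs to $2a$ of them.

In every column of $Q$, the chosen paths contain an $a/N$ fraction of the integer points. Their total length inside $Q$ is therefore $aM^2/N$. Each path that meets $Q$ does so in one arc with both ends on the boundary. Add the boundary of $Q$, and duplicate parts of it to make all degrees even. This gives a closed walk of length at most $aM^2/N+8M$. Doubling the boundary and the whole wall inside $Q$ gives a closed walk through $P$ of length at most $11M^2$.

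Place the $m$ copies of $Q$ side by side, with the depot at the lower left corner. Traveling along the bottom of the row and back costs $2mM$. In the Yes case,
$$\mathrm{OPT}\le m\,(aM^2/N+10M+11\eta M^2).\tag{4}$$

For the No case, we claim that a tour visiting all sites placed around an integer point has length at least $2-7/t$ in the open disc of radius $1/2$ about that point.

Put $w=1/(2t)$. Consider the open annulus with radii $rw$ and $(r+1)w$, for an integer $3\le r\le t-1$. We show that the tour has length at least $4w-2h$ in it. We may assume that this length is less than $4w$.

The depot is outside the disc, so the tour meets the annulus in arcs whose ends lie on the two boundary circles. Within the annulus, sites on different segments are at least $3\sqrt2\,w>4w$ apart. No arc can therefore visit sites on two segments.

Call an arc *crossing* if its ends lie on different circles. A crossing arc has length at least $w$. Their number is even, so there are at most two. Hence, on at least one segment, no site in the annulus lies on a crossing arc.

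Consider any such segment. Let $d_1$ be the greatest distance from the inner circle of one of its sites visited by an arc with both ends on that circle. Set $d_1=0$ if there is none. Define $d_2$ in the same way for the outer circle. All sites are visited and their spacing is $h$, so $d_1+d_2\ge w-h$. The arcs serving this segment have total length at least $2(w-h)\ge w$.

Thus each segment accounts for length at least $w$, and one accounts for at least $2w-2h$. Summing over the annuli proves the claim:
$$(t-3)(4w-2h)=(t-3)\Big(\frac2t-\frac1{t^2}\Big)\ge2-\frac7t.$$

The discs are disjoint, so in the No case
$$\mathrm{OPT}\ge(1-\eta|P|)\,mM^2(2-7/t).\tag{5}$$
Choose $b$, $t$ and $M$ large, and then $\eta$ small. The ratio of (5) to (4) exceeds $4g/3-\epsilon$. ∎

## 3 An LP-Based Approximation Algorithm

The algorithm solves **LP** and assigns each customer $v$ to a compatible vehicle $k$ with $y^k_v\ge1/f$. Such a vehicle exists because at most $f$ are compatible with $v$. It then routes each vehicle separately. Let $D_k$ be the customers assigned to $k$, and let
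$$C_k=f\sum_{i,j}c_{ij}x^k_{ij}\le f\tau^*.$$

The analysis uses three classical results.

- **Splitting off [8, 12].** In an Eulerian digraph, the arcs entering and leaving any node $w$ can be paired so that replacing each pair $(i,w),(w,j)$ by $(i,j)$ preserves the arc-connectivity between all other nodes.
- **Arborescences (Edmonds; see [20]).** For nonnegative costs, suppose $x\ge0$ sends at least one unit into every nonempty set that avoids the root. Then some spanning arborescence costs no more than $x$.
- **Parity correction (Edmonds and Johnson; see [20]).** For an even node set $T$, a $T$-join is an edge set whose odd-degree nodes are exactly $T$. For nonnegative costs, suppose $x\ge0$ has value at least one on every cut with an odd number of $T$-nodes on each side. Then some $T$-join costs no more than $x$. A cheapest $T$-join can be found in polynomial time.

**Lemma 7.** *There is a circulation $\bar x$ on $D_k\cup\{0\}$ of cost at most $C_k$ such that $\sum_j\bar x_{0j}=f$ and $\bar x(\delta^-(S))\ge1$ for every nonempty $S\subseteq D_k$.*

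*Proof.* The circulation $fx^k$ has connectivity at least one from the depot to each node of $D_k$. Scale it to an Eulerian multigraph, split off all customers outside $D_k$, and scale back. Keep loops at the depot and discard the others. By the triangle inequality, the cost does not increase. ∎

*Proof of Theorem 2.* After we forget directions, $\bar x$ has value at least two on every cut of $D_k\cup\{0\}$.

For part (b), recall that dropping the degree constraints does not change the optimum of the subtour relaxation under metric costs [10]. That optimum on $D_k\cup\{0\}$ is therefore at most $C_k$. So a tour of length at most $\alpha C_k\le\alpha f\tau^*$ exists. Christofides' algorithm finds one of length at most $\frac32C_k$ [21]. In the plane, we use Arora's approximation scheme [1] instead.

For part (a), we use a theorem of Baïou and Mahjoub [2]. Given terminals in a series-parallel graph, consider the edge sets containing two edge-disjoint paths between every two terminals. Their convex hull is described by $0\le z\le1$ and the requirement that $z$ have value at least two on every cut separating terminals.

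Route $\bar x$ along shortest paths of the input graph, and truncate the edge values at two. Replace each edge by two parallel copies, each with half its value. This gives a point of the polytope for the terminals $D_k\cup\{0\}$, of cost at most $C_k$. An optimal vertex of the polytope therefore yields a connected bridgeless subgraph $F$ that contains the terminals and costs at most $C_k$.

We finish as in [17]. Let $T$ be the odd-degree nodes of $F$. A cut of $F$ with an odd number of $T$-nodes on each side has an odd number of edges, and hence at least three. Giving each edge value $1/3$ shows that some $T$-join costs at most $C_k/3$. Adding a cheapest $T$-join to $F$ and shortcutting an Euler tour gives length at most $\frac43C_k\le\frac43f\tau^*$. ∎

On a tree, routing $\bar x$ puts value at least two on every edge of the subtree spanning $D_k\cup\{0\}$. The same assignment therefore gives an $f$-approximation on trees, as stated in Section 1.3.

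## 4 Routes That Do Not Return to the Depot

For both variants, we change the costs of the arcs entering the depot in **LP**, including the loop. For open routes, these arcs cost zero. For routes ending at a second depot $0'$, the arc $(v,0)$ costs $c_{v0'}$. Lemma 7 still holds, since it uses the triangle inequality only with a customer as the middle node. For total length, we minimize the sum of the fractional route costs in place of $\tau$.

*Proof of Theorem 3.* **Part (a), algorithm.** For either objective, it suffices to find an open route through $D_k$ of length at most $(2-1/f)C_k$.

By Lemma 7 and the arborescence theorem, a minimum spanning tree $F$ on $D_k\cup\{0\}$ costs at most $C_k$. The arcs of $\bar x$ that enter customers form a flow from the depot delivering $\bar x_{v0}$ to each $v\in D_k$. Flow decomposition and the triangle inequality give
$$R:=\sum_{v\in D_k}\bar x_{v0}\,c_{0v}\le C_k.$$

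Add a dummy node $z$. Redirect a $2/f$ fraction of every arc entering the depot, including the loop, to $z$. The result is a flow of value two from $0$ to $z$. After we forget directions, every cut separating $0$ from $z$ has value at least two. Every other cut surrounds a nonempty subset of $D_k$, and also has value at least two.

Give the edges at $z$ a common length $\Gamma>C_k$, and all other edges their original lengths. Half of the undirected vector then costs at most
$$\tfrac12\big(C_k+(1-2/f)R\big)+\Gamma\le(1-1/f)C_k+\Gamma.$$

Let $T$ be the symmetric difference of $\{0,z\}$ and the odd-degree nodes of $F$. A cheapest $T$-join obeys the same bound, so it has exactly one edge at $z$. Together with $F$, it has an Euler trail from $0$ to $z$. Delete the last edge and shortcut. The resulting route has length at most $(2-1/f)C_k$.

**Part (a), hardness.** Let $P$ be the leaves of a star with unit edges, centered at the depot. Let $\mathcal R$ list the singletons. Use one copy of $P$, with one vehicle for each role of Lemma 4. For each hyperedge of $H_v$, place a customer at $v$ that is compatible with the members of the hyperedge. An open route through all leaves has length at least $2|P|-1$, and this length is attainable.

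For total length, take $|P|=f$ and apply Lemma 4(a). The optimum is at most $m(1+\eta(2f-1))$ in the Yes case. It is at least $(1-\eta f)m(2f-1)$ in the No case. The ratio tends to $2f-1$ as $\eta\to0$.

For makespan, take $|P|=f-2$ and apply Lemma 4(b) with $\eta<1/|P|$. In the Yes case, every vehicle visits at most one leaf, so the makespan is at most one. In the No case, some vehicle visits all leaves and travels at least $2f-5$.

**Part (b), algorithm.** Redirect all arcs of $\bar x$ entering $0$ to $0'$. Since $f=2$, this gives a flow of value two from $0$ to $0'$, of cost at most $C_k$. At least one unit enters every nonempty set avoiding $0$, and every undirected cut has value at least two.

A minimum spanning tree on $D_k\cup\{0,0'\}$ therefore costs at most $C_k$. A join that leaves $0$ and $0'$ as the only odd-degree nodes adds at most $C_k/2$. Shortcutting an Euler trail gives length at most $\frac32C_k\le3\tau^*$.

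**Part (b), hardness.** Take two strands of $s\ge2$ unit edges with common endpoints. Let $P$ be their internal vertices, and let $\mathcal R$ have one entry for each strand. Then $p_v=1/2$, so Lemma 4(a) applies. Join the $m$ copies from Lemma 6 in series, with the depots at the two ends.

In the Yes case, a vehicle crosses a nonexceptional copy at cost $s$ and any other copy at cost at most $3s$. The makespan is at most $ms(1+2\eta)$.

In every copy, a walk between the depots has one strand with odd multiplicities and one with even multiplicities. If it visits all sites of the copy, it pays at least $s+(2s-2)$ there, as in the proof of Theorem 1. In the No case, the makespan is therefore at least $(1-\eta|P|)m(3s-2)$. Choosing $s$ large and then $\eta$ small gives a ratio above $3-\epsilon$. ∎
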